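# Online Resource Allocation for Many Classes of Parallelizable Jobs: The Competitive Ratio of a Workload

Claude

*Autonomous unpublished manuscript*

## Abstract

The jobs in a shared cluster differ in size and in *width*, the number of servers across which a job parallelizes linearly. Low mean response time calls for favoring small jobs and for deferring wide ones, and these goals can conflict. We study this conflict on $k$ servers for any given finite set of job classes, with known sizes, arbitrary arrival times and no speed augmentation.

From the sizes and widths we define an explicit number $\Gamma$, and we give an online policy that is $155\,\Gamma$-competitive. The policy orders jobs by width below a size threshold and by size above it. If no width lies strictly between $k/2$ and $k$, then no online policy, even a randomized one, has a ratio below $\Gamma/36$. This determines the best competitive ratio of every such workload up to a universal constant.

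In particular, the ratio is constant whenever width grows as a fixed positive power of size. Over all workloads with size ratio at most $p$, the worst ratio is $\Theta(\min(p,k)(1+\log^+(p/k)))$. For unknown, exponentially distributed sizes we prove an upper bound only, against policies that know the arrivals but not the sizes. It is constant when width grows as a power in $(0,1]$ of mean size.

## 1 Introduction

### 1.1 Motivation

A data center may run sequential queries, analytics jobs that use a few dozen servers, and training jobs that could occupy the whole cluster. Its scheduler must divide the servers among these jobs so as to keep *response time*, the time from arrival to completion, low on average.

Berg, Harchol-Balter, Moseley, Wang and Whitehouse [2] studied the two extremes. *Inelastic* jobs use one server, and *elastic* jobs can use all of them. With Poisson arrivals and exponential sizes, they proved that giving priority to inelastic jobs is optimal when elastic jobs are at least as large on average. They closed by asking how to schedule many classes that differ in both size and parallelizability.

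### 1.2 The Problem

Consider one large inelastic job and a stream of small elastic jobs that just fills the cluster. Running the inelastic job builds a backlog of small jobs, which lasts as long as the stream does. Postponing it is also risky. If the stream pauses, most servers sit idle, and that capacity is never recovered.

With many classes, this choice arises at many scales at once. We ask how close an online policy can come to the optimal schedule, and which policy does so.

### 1.3 Why analyze one workload at a time?

For sequential jobs whose sizes range over a factor of $p$, the best competitive ratio is $\Theta(\log p)$ [10]. The authors of [2] found such a guarantee too weak for practice, and turned to stochastic models.

That lower bound, however, uses a particular workload, in which even the largest jobs are sequential. It says nothing about a cluster whose larger jobs are more parallel, which is the case that [2] identifies as common. We therefore fix the set of job classes, leave the arrivals arbitrary, and ask for the best ratio as a function of that set. The answer can be much better than $\log p$, and it can be exponentially worse.

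### 1.4 Our Contributions

Sizes are known on arrival, except in the last item.

- For every finite workload we define a number $\Gamma$ and give a $155\,\Gamma$-competitive policy, *Width-Then-Size* (Sections 4.1–4.3).
- If no width lies strictly between $k/2$ and $k$, every randomized online policy has ratio at least $\Gamma/36$ on that same workload (Section 4.4).
- If width is proportional to $\text{size}^\gamma$ for some $\gamma>0$, capped at $k$, the ratio is $O(1+1/\gamma)$. This does not depend on $p$, $k$ or the number of classes (Section 5).
- The worst ratio over workloads with size ratio at most $p$ is $\Theta(\min(p,k)(1+\log^+(p/k)))$. Elastic and inelastic jobs alone attain it (Section 5).
- With the unknown exponential sizes of [2] and $0<\gamma\le1$, smallest-mean-first is within a factor $2+5/\gamma$ of every policy that does not see sizes, for every arrival sequence (Appendix A).

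## 2 Our Model

There are $k\ge2$ identical servers of speed 1. A *class* $a$ has a size $w_a>0$ and a width $c_a\in[1,k]$. Its *span* $\sigma_a=w_a/c_a$ is its shortest possible running time. A class is *elastic* if $c_a=k$, *limited* if $c_a<k$, and *inelastic* if $c_a=1$. A *workload* is a finite nonempty set of classes.

An *arrival sequence* is a finite set of jobs, each with an arrival time and a class. Job $j$ inherits $w_j,c_j,\sigma_j$ from its class. A schedule gives it $u_j(t)\in[0,c_j]$ servers, possibly a fractional number, subject to $\sum_ju_j(t)\le k$. Its remaining work $x_j(t)$ falls at rate $u_j(t)$.

Let $N(t)$ be the number of jobs present. Then $F=\int N(t)\,dt$ is the total response time. An *online policy* knows $k$ and the workload, and learns of each job and its class on arrival. It is *$R$-competitive* if $\mathbb E[F]\le RF^*$ for every arrival sequence and every schedule for that sequence. A star always marks this comparison schedule.

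We use two identities. First, let $\Lambda(t)=\sum_ju_j(t)/c_j$ and $\Sigma=\sum_j\sigma_j$. Then

$$\int\Lambda(t)\,dt=\Sigma\le F^*.\tag{1}$$

Note that $\Lambda\ge1$ when all servers are busy. Second, let $W_{\le r}(t)$ be the remaining work of the jobs with $w_j\le r$. Then

$$\int_0^\infty\frac{W_{\le r}(t)}{r^2}\,dr=\sum_j\frac{x_j(t)}{w_j}\le N(t).\tag{2}$$

**The parameter $\Gamma$.** Given a threshold $z\in[0,\infty]$, call a class *small* if $w_a<z$ and *large* otherwise. Define

$$A(z)=\max_{a,b\text{ small}}\ \min\left(\frac{w_a}{w_b},\frac{\sigma_a}{\sigma_b}\right),$$

with $A(z)=1$ if no class is small. Let $s_z(r)$ be the largest span of a large limited class of size at most $r$, or $0$ if there is none. Define

$$B(z)=\max_b\ c_b\int_{w_b}^\infty\frac{s_z(r)}{r^2}\,dr,\qquad \Gamma=\min_z\ \max\big(A(z),B(z)\big),$$

where $b$ ranges over all classes. Only finitely many thresholds are distinct, and $\Gamma\ge1$.

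$A(z)$ is the price of ordering the small jobs by width. It is high only if one small class is both much larger and much longer than another. $B(z)$ is the price of ordering the large jobs by size. Doing so can leave $ks_z(r)$ extra work among jobs of size at most $r$. The integral converts this work into a number of jobs, which is compared with the $k/c_b$ jobs of class $b$ that suffice to fill the cluster.

## 3 Prior Work

The closest work is stochastic. The result of [2] was extended to jobs with elastic and inelastic phases in [4]. For many exponential classes, Berg, Moseley, Wang and Harchol-Balter [3] show that Least-Parallelizable-First is optimal when all mean sizes are equal. With unequal means, they show that it is asymptotically optimal in lighter many-server regimes, and that smallest-mean-first is asymptotically optimal in heavier ones. They also propose switching between the two rules according to the number of jobs present. Our policy draws on the same two rules but divides the *jobs* between them. Li, Harchol-Balter and Berg [11] obtain mean-field optimal policies for concave speedup functions. These results do not cover arbitrary arrivals for general sets of classes.

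In the worst case, Leonardi and Raz [10] settle the ratio for sequential jobs. Im, Moseley, Pruhs and Torng [9] obtain $O(\log p)$ for sublinear power-law speedups, with a constant that diverges as the speedup becomes linear. Constant ratios are known with speed augmentation [6], and in models whose parallel phases have strictly sublinear speedup even below one server [5, 15]. Sgall and Woeginger [14] classify sets of widths for a different problem, online makespan with rigid jobs. We know of no earlier determination of the competitive ratio for response time as a function of the workload.

Several of our tools come from elsewhere. The horizon in Section 4.1 adapts the leveling idea of McNaughton [12] and its online use by Hong and Leung [8]. Lemma 3 follows [2] in controlling nested amounts of work simultaneously. Grouping sizes by powers of two is standard [1], and bounding relevant work from the last unsaturated time is as in [7, 10]. Identity (2) and the quadratic identity in Appendix A are versions of tools of Scully, Grosof and Harchol-Balter [13]. Our lower bound uses shrinking phases followed by a long stream, as in [10].

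## 4 Optimality Results

**Theorem 1.** *Fix $k$ and a workload.*

*(a) Width-Then-Size with the best threshold is $155\,\Gamma$-competitive.*

*(b) If no width lies strictly between $k/2$ and $k$, then every $R$-competitive online policy, deterministic or randomized, has $R\ge\Gamma/36$.*

**Road map.** Section 4.1 defines the policy for a threshold $z$. Write $A$, $B$ and $s$ for $A(z)$, $B(z)$ and $s_z$. Section 4.2 bounds the total response time of small jobs by $96AF^*$. Section 4.3 bounds that of large jobs by $(28B+31)F^*$. Adding the two bounds proves (a). Section 4.4 proves (b).

### 4.1 The Width-Then-Size Policy

Small jobs have priority. Large jobs receive the servers that are left.

**Small jobs.** Let $\kappa_1<\dots<\kappa_\ell$ be the distinct widths of the small classes. A small job or class of width $\kappa_i$ has *level* $i$. Among small classes of level at least $i$, let $h_i$ be the largest span and $m_i$ the smallest size. Set $h_{\ell+1}=0$ and $1/m_{\ell+1}=0$.

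Since $\min(w_a/w_b,\sigma_a/\sigma_b)=\min(c_a,c_b)\,\sigma_a/w_b$, we have

$$\frac{h_i}{m_i}\le\frac{A}{\kappa_i}.\tag{3}$$

It follows that every level-$i$ job $j$ has $h_i\le A\sigma_j$ and $w_j\le Am_i$.

An arriving small job joins a *queue*, which is ordered by increasing level. It is later *admitted* to a *pool*, where it stays until it completes. Let

$$g(\tau)=\sum_{j\in\text{pool}}\min(x_j,c_j\tau)-k\tau.$$

The *horizon* $\theta$ is the largest $\tau\ge0$ with $g(\tau)\ge0$. It is the longest time for which the pool could keep all servers busy. We have $g(\theta)=0$ and $g(\tau)<0$ for $\tau>\theta$. Also, $\theta=0$ exactly when the widths in the pool sum to less than $k$.

A pool job is *critical* if $x_j>c_j\theta$, and *slack* if $x_j\le c_j\theta/4$. At each instant, after completions and arrivals, the policy applies three rules in order.

1. **Admission.** While the first queued job has a level $i$ with $\theta\le h_i$, admit it and recompute $\theta$.
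2. **Pairing.** If no *round* is in progress and at least two jobs are slack, start a round. List the slack jobs from widest to narrowest and pair them consecutively, leaving at most one unpaired. In each pair, the job with less remaining work, say $x$, is the *lead* (break ties arbitrarily). The lead gets the *offset* $e_j=x$ and its partner gets $e_j=-x$. Unpaired jobs have $e_j=0$. The round ends, and its pairs dissolve, when $\int dt/\theta$ over the round reaches $\ln2$.
3. **Service.** A critical job gets $c_j$ servers. Every other pool job gets $(x_j+e_j)/\theta$ servers.

Without offsets, all noncritical jobs would aim to finish at time $t+\theta$, and new admissions could postpone that time indefinitely. Pairing makes jobs complete regularly.

**Large jobs.** A limited job has *rank* equal to its size rounded up to a power of two. An elastic job has rank $\max(x_j,\bar w)$, where $\bar w$ is the smallest size of a large elastic class. The leftover servers are offered in increasing order of rank, and each job takes as many as it can. Ties go first to elastic jobs, in order of remaining work, and then by order of arrival. At most one large elastic job is therefore in service at a time.

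### 4.2 Response Time of Small Jobs

We first describe how the pool evolves.

**Lemma 2.**

*(a) The allocation is feasible. While $\theta>0$, the pool uses all $k$ servers, and $\theta$ falls at rate 1 apart from upward jumps at admissions.*

*(b) Every lead completes at the end of its round. A job that is unpaired and slack at some time in a round is still present and slack at its end.*

*(c) A critical job has run at full width since its arrival.*

*Proof.* If $\theta=0$, all pool jobs are critical and their widths sum to less than $k$. For $\theta>0$ we use induction over the events, which are arrivals, admissions and completions.

Suppose a round starts with horizon $\theta_0$. As long as $\theta$ falls at rate at most 1, the limit on $\int dt/\theta$ keeps $\theta\ge\theta_0/2$ throughout the round. A paired job has $x_j\le c_j\theta_0/4$, so it stays noncritical. Its rate is at most $(c_j\theta_0/2)/(\theta_0/2)=c_j$. The offsets cancel, so $g(\theta)=0$ says that the rates sum to $k$.

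Now hold the rates fixed for a time $\delta\le\theta$, stopping no later than the next event or the end of the round. A noncritical job then has $x_j+e_j=u_j(\theta-\delta)$ and $x_j\le c_j(\theta-\delta)$. A critical job has $x_j>c_j(\theta-\delta)$. It follows that

$$g_{t+\delta}(\tau)=g_t(\tau+\delta)\qquad\text{for all }\tau\ge\theta-\delta.$$

So the new horizon is $\theta-\delta$, and Rule 3 reproduces the same rates. If $\theta$ reaches 0, the noncritical jobs complete at that moment. An admission only increases $g$, and hence $\theta$.

For a noncritical job, $y=x_j+e_j$ obeys $y'=-y/\theta$. It therefore stays nonnegative, which finishes (a), and it halves over a full round. For a lead it falls from $2x$ to $x$, so $x_j$ reaches 0. For an unpaired noncritical job, $x_j/\theta$ is constant between events and cannot rise at an admission. This proves (b).

The same facts show that a noncritical job never becomes critical. While a level-$i$ job waits in the queue we have $\theta>h_i$. A job that has waited is thus admitted with $\theta\ge h_i\ge\sigma_j$, and is noncritical. So a critical job was admitted on arrival and has been critical ever since, which proves (c). ∎

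The next lemma is our main sample path argument. Let $W_i$ be the remaining work of the small jobs of level at most $i$, whether queued or in the pool. We show that the policy nearly minimizes all the $W_i$ at once. The error depends only on the spans of the *wider* jobs.

**Lemma 3.** *At all times and for every level $i$:*

*(a) the pool jobs of level at least $i$ have total remaining work at most $2kh_i$;*

*(b) $W_i\le W_i^*+2kh_{i+1}$. In particular, $W_\ell\le W_\ell^*$.*

*Proof.* (a) This work rises only when a job of level at least $i$ is admitted. Just before that, $\theta\le h_i$, so $g(h_i)\le0$. The jobs in question have $x_j\le c_jh_i$, so their work is at most $kh_i$. The admitted job adds at most $kh_i$.

(b) Write $h=h_{i+1}$. Let $U$ be $W_i$ plus the work of the pool jobs of level above $i$. The difference $U-W_i^*$ is unchanged by arrivals and by admissions of level at most $i$. It does not rise while $\theta>0$, because $U$ then falls at rate $k$.

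So the difference can rise only while $\theta=0$, or when a job of level above $i$ is admitted. In the first case, and just before the admission in the second, no job of level at most $i$ is queued and $\theta\le h$. Then $g(h)\le0$ gives

$$U=\sum_{j\in\text{pool}}x_j\le kh+\sum_{j\in\text{pool}}(x_j-c_jh)^+.$$

A job with $x_j>c_jh$ has level at most $i$ and is critical. By Lemma 2(c) it has $x_j\le x_j^*$. Hence $U\le kh+W_i^*$. An admitted job adds at most $kh$ more. ∎

Every pool job gets at most $(x_j+e_j)/\theta$ servers. Among the jobs of level at least $i$, the offsets cancel except in at most one pair, and the remaining offset is at most $kh_i$. By Lemma 3(a),

$$\text{jobs of level at least }i\text{ get at most }3kh_i/\theta\text{ servers in total.}\tag{4}$$

A bound on work does not limit the number of nearly finished jobs. Pairing does.

**Lemma 4.** *Each round has at most $8Ak/\kappa_i$ leads of level at least $i$.*

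*Proof.* Put $K=Ak/\kappa_i\ge1$, so that $kh_i/m_i\le K$ by (3). In this proof we count only jobs of level at least $i$.

At most $4K$ pool jobs are not slack. Indeed, if $\theta>0$, each of them contributes more than $\kappa_i\theta/4$ to the sum in $g(\theta)$, which equals $k\theta$. If $\theta=0$, their widths sum to less than $k$.

Let $n$ be the number of pool jobs when a round starts. We show by induction that $n\le15K$.

Suppose the round does not start at the end of another. Just before it, at most one job was slack. By Lemma 3(a), at most $2K$ jobs are admitted at its starting instant. So $n\le4K+1+2K\le7K$.

Otherwise, let the preceding round have started with $n'$ jobs. Pairs are formed from the widest end, so at least $(n'-4K-1)/2$ of these jobs were leads and have completed. By Lemma 3(a) and (4), the work admitted since that start is at most $2kh_i+3kh_i\ln2\le5kh_i$. This amounts to at most $5K$ jobs. Hence $n\le n'/2+7.5K\le15K$.

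At most $(n+1)/2\le8K$ pairs contain a job of level at least $i$. ∎

**Proposition 5.** *The small jobs have total response time at most $96AF^*$.*

*Proof.* When $\theta>0$, let $q=q(t)$ be the least level such that the jobs of level at most $q$ get at least $k/2$ servers. The jobs of level at least $q$ then get more than $k/2$ servers. From these two facts and (4),

$$k/\kappa_q\le2\Lambda\qquad\text{and}\qquad\theta\le6h_q.\tag{5}$$

We divide the small jobs present at time $t$ into four groups, and integrate the size of each group over time. When $\theta=0$, every small job is in the third group.

*Queued jobs of level below $q$.* While a level-$i$ job $j$ is queued, no job of higher level is admitted. By Lemma 3(a), the higher levels receive at most $2kh_i$ units of service during its wait. They get more than $k/2$ servers whenever $q>i$. So $j$ spends at most $4h_i\le4A\sigma_j$ time in this group. The group contributes at most $4A\Sigma$.

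*Queued jobs of level at least $q$.* Let $\nu_i=1/m_i-1/m_{i+1}\ge0$. A queued level-$i$ job has $x_j\ge m_i$. By Lemma 3(b), (3) and (5), the size of this group is at most

$$\sum_{i\ge q}\nu_iW_i\le\sum_i\nu_iW_i^*+\frac{2kh_q}{m_q}\le AN^*+4A\Lambda.$$

The group contributes at most $AF^*+4A\Sigma$.

*Pool jobs that are neither paired nor slack.* Each gets at least $c_j/4$ servers, so there are at most $4\Lambda$ of them. The group contributes at most $4\Sigma$.

*Pool jobs that are paired or slack.* Call a pair *live* during its own round. Call it live also during the preceding round, if that round ends exactly when its own begins. By Lemma 2(b), all but at most one job of this group belong to live pairs. The exceptional job contributes at most $\Sigma$, since $\Lambda\ge1$.

The live pairs come from at most two rounds. By Lemma 4 and (5), at most $32A\Lambda$ of them have a lead of level at least $q$.

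Now take a pair whose lead $j$ has level $i$. Whenever $q>i$ we have $\theta\le6h_i$. The integral $\int dt/\theta$ over the pair's live period is at most $2\ln2$. So the pair is live with $q>i$ for a time of at most $12h_i\ln2\le9A\sigma_j$. Each job is a lead at most once, and each pair has two jobs. The group therefore contributes at most $(1+64A+18A)\Sigma$.

The four contributions sum to at most $AF^*+95A\Sigma\le96AF^*$. ∎

### 4.3 Response Time of Large Jobs

For $r\ge z$, call a job *$r$-relevant* if it is small, or if it is large with rank at most $r$. Let $V_r$ be the remaining work of the $r$-relevant jobs.

**Lemma 6.** *At all times, $V_r\le W^*_{\le r}+ks(r)+r$.*

*Proof.* Let $\Delta=V_r-W^*_{\le r}$. Suppose the relevant jobs use fewer than $k$ servers. Then every relevant large job runs at full width, and none is elastic. Their work is thus at most $ks(r)$. The small jobs have work at most $W_\ell^*\le W^*_{\le r}$ by Lemma 3(b). So $\Delta\le ks(r)$ at such times.

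While the relevant jobs use all $k$ servers, service does not increase $\Delta$. Arrivals never increase it, because a job that is relevant on arrival has size at most $r$.

The only other change occurs when the rank of an elastic job falls to $r$, which adds at most $r$. Just before this, that job was in service and not relevant, so $\Delta$ was at most $ks(r)$. ∎

**Proposition 7.** *The large jobs have total response time at most $(28B+31)F^*$.*

*Proof.* By (1), it suffices to show that at each time there are at most $28N^*+(28B+3)\Lambda$ large jobs. This is clear if they all run at full width. Otherwise, let $r_0$ be the least rank of a large job that does not. All servers are then busy with $r_0$-relevant jobs.

For each job $j$ in service, some class of width $c_j$ has size at most $r_0$. This is the job's own class or, for a large elastic job, the elastic class of size $\bar w$. Hence $\int_{r_0}^\infty s(r)r^{-2}dr\le B/c_j$. Multiplying by $u_j$ and summing over $j$ gives $k\int_{r_0}^\infty s(r)r^{-2}dr\le B\Lambda$.

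Let $\Psi(r)$ be $ks(r)$ plus the total original size of the jobs of size at most $r$ that are present in the comparison schedule. Then

$$J:=\int_{r_0}^\infty\frac{\Psi(r)}{r^2}\,dr\le N^*+B\Lambda,\qquad\sum_{r=2^n\ge r_0}\frac{\Psi(r)}{r}\le2J.\tag{6}$$

The function $\Psi$ is a nondecreasing right-continuous step function. Since $k\sigma_a\ge w_a$, it satisfies $\Psi(r)\ge r$ at each of its jumps. Lemma 6 gives $V_r\le\Psi(r)+r$.

*Limited jobs.* Those of rank below $r_0$ run at full width, so there are at most $\Lambda$ of them. Suppose $n_r\ge1$ of them have rank $r\ge r_0$. Each has size in $(r/2,\,ks(r)]$, so $r\le2ks(r)$.

Whenever one of these jobs other than the oldest has been in service, the oldest has run at full width. The others have therefore received at most $ks(r)$ service in total. The oldest has also received at most $ks(r)$. Thus

$$n_r\,r/2\le V_r+2ks(r)\le5\Psi(r).$$

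By (6), there are at most $20J$ limited jobs of rank at least $r_0$.

*Elastic jobs.* Let their remaining works be $x_0\le\dots\le x_n$. Only the first can be in service. For the same reason, a second job can never fall below $\bar w$ while one is already there. So for $i\ge1$, job $i$ has rank $x_i\ge r_0$, and Lemma 6 gives

$$x_0+\dots+x_{i-1}\le\Psi(x_i).$$

For $2\le i\le n$, let $r_i$ be the least point of $[x_{i-1},x_i]$ with $\Psi(r_i)=\Psi(x_i)$. Either $r_i=x_{i-1}$ or $\Psi$ jumps at $r_i$. In both cases $\Psi(r_i)\ge r_i$.

Suppose $n'\ge1$ of the points $r_i$ lie in $(r/2,r]$, where $r$ is a power of two. Let $i$ be the last such index. Then at least $n'-1$ of $x_0,\dots,x_{i-1}$ exceed $r/2$. Therefore

$$\Psi(r)\ge\Psi(r_i)\ge\max(1,n'-1)\,r/2\ge n'r/4.$$

By (6), $n-1\le8J$. There are thus at most $8J+2\le8J+2\Lambda$ elastic jobs.

The total is at most $28J+3\Lambda$, and (6) finishes the proof. ∎

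### 4.4 A Matching Lower Bound

We now prove Theorem 1(b). Assume that every limited class has width at most $k/2$. Fix an $R$-competitive online policy, and note that $R\ge1$. The arrival sequences below do not depend on the policy's random choices.

A *$b$-stream* consists of consecutive periods of length $\lceil k/c_b\rceil w_b/k$. Each period begins with a batch of $\lceil k/c_b\rceil\le2k/c_b$ jobs of class $b$. By equal sharing, a batch can occupy any number of servers up to $k$. On all $k$ servers it takes exactly one period.

**Lemma 8.** *Suppose that all arrivals of a sequence precede time $t$, and that some schedule has only $n$ unfinished jobs at time $t$. Then for every class $b$ the online policy satisfies*

$$\int_{w_b}^\infty\frac{\mathbb E[W_{\le r}(t)]}{r^2}\,dr\le R\left(n+\frac{2k}{c_b}\right).$$

*Proof.* Append a $b$-stream of length $T$ at time $t$. It supplies work at least as fast as the servers can remove it. So for $r\ge w_b$, the work $W_{\le r}$ stays at or above its value just before the stream. By (2), $\mathbb E[F]$ is at least $T$ times the left side.

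The other schedule can finish each batch within its period and then complete its $n$ old jobs. Its total response time is at most $(n+2k/c_b)T$ plus a term independent of $T$. Let $T\to\infty$. ∎

Call a class $a$ *exposed* if some class $d$ has $w_a>36Rw_d$ and $\sigma_a>36R\sigma_d$. The next lemma makes the dilemma of Section 1.2 precise.

**Lemma 9.** *Let $a$ be exposed and limited. Any arrival sequence that can be completed by time $t$ has an extension by arrivals in an interval $[t,t')$ such that:*

1. *the new jobs have sizes at most $w_a$ and total work $k(t'-t)$;*
2. *the extended sequence can be completed by time $t'$;*
3. *the online policy has $\mathbb E[W_{\le w_a}(t')]\ge k\sigma_a/16$.*

*Proof.* At time $t$, release $n=\lfloor k/(2c_a)\rfloor$ jobs of class $a$. Their total width lies in $[k/4,k/2]$, so their total work $X=nw_a$ is at least $k\sigma_a/4$. At the same time, start a $d$-stream of length at least $\sigma_a$, where $d$ is a class that exposes $a$. Follow the stream by a pause of length $X/k$, which ends at $t'$. Property 1 holds.

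For property 2, run the class-$a$ jobs at full width, and give all other servers to the oldest unfinished batch. The class-$a$ jobs finish by the end of the stream. No server idles before $t'$, so all work is done by then.

For property 3, let $Y$ be the work that the online policy does on the $n$ jobs during the stream. At least $Y$ of the stream's work is unfinished when the stream ends. A schedule that finishes the earlier jobs by time $t$ and then serves only the stream has $n$ jobs at that moment. Lemma 8 with $b=d$ gives

$$\mathbb E[Y]\le R\,(nw_d+2k\sigma_d)\le\frac{X}{36}+\frac{8X}{36}=\frac X4.$$

During the pause, the $n$ jobs can use at most $k/2$ servers, so they receive at most $X/2$ service. Their expected remaining work at time $t'$ is at least $X/4\ge k\sigma_a/16$. ∎

*Proof of Theorem 1(b).* Start from the empty sequence. Apply Lemma 9 to each exposed limited class, in nonincreasing order of size, and let $t$ be the final time. By property 1, the extensions after the one for $a$ do not reduce $W_{\le w_a}$. So every exposed limited class $a$ satisfies

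$$\mathbb E[W_{\le w_a}(t)]\ge k\sigma_a/16.\tag{7}$$

If no class is exposed, then $A(\infty)\le36R$ and $B(\infty)=0$, and we are done. Otherwise, let $a_0$ be an exposed class of least size, and set $z=w_{a_0}$. No small class is exposed, so $A(z)\le36R$.

We claim that (7) holds for every large limited class $a$. If $\sigma_a\ge\sigma_{a_0}$, then $a$ is itself exposed. If $\sigma_a<\sigma_{a_0}$, then $c_{a_0}<c_a<k$. So $a_0$ is limited, and (7) for $a_0$ implies (7) for $a$.

It follows that $\mathbb E[W_{\le r}(t)]\ge ks_z(r)/16$ for all $r$. The sequence can be completed by time $t$, so Lemma 8 with $n=0$ gives $B(z)\le32R$. Hence $\Gamma\le36R$. ∎

## 5 Response Time Results for Specific Workloads

We now evaluate $\Gamma$. We begin with workloads whose larger jobs are more parallel.

**Corollary 10.** *Suppose $c_a=\min(k,\beta w_a^\gamma)$ for every class, where $\beta,\gamma>0$. Then Width-Then-Size is $155\max(1,1/\gamma)$-competitive.*

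*Proof.* If $\gamma\le1$, take $z=0$. Then $s_0(r)\le r^{1-\gamma}/\beta$ and $c_b\le\beta w_b^\gamma$, so $B(0)\le1/\gamma$.

If $\gamma>1$, let $z$ be the least size of an elastic class, or $\infty$ if there is none. The spans of the small classes decrease with size, so $A(z)=1$. Every large class is elastic, so $B(z)=0$. ∎

The distinction that [2] draws between smaller and larger elastic jobs also appears with known sizes and arbitrary arrivals.

**Corollary 11.** *For one inelastic class of size $w_I$ and one elastic class of size $w_E$, the best competitive ratio is $\Theta(1+\min(w_I/w_E,\,k))$.*

*Proof.* If $w_E>w_I$, then $z=w_E$ gives $\Gamma=1$. Otherwise, making both classes small gives $A=w_I/w_E$ and $B=0$. Every other threshold gives $A=1$ and $B=k$. ∎

For sequential jobs we obtain the $\Theta(\log p)$ bound of [10] in a form that applies to each set of sizes.

**Corollary 12.** *Suppose all classes are inelastic and their sizes meet exactly $D$ of the ranges $(2^{n-1},2^n]$. Then the best competitive ratio is $\Theta(D)$.*

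*Proof.* Let $w_1<w_2<\cdots$ be the sizes. Then $B(0)=\sum_i(1-w_i/w_{i+1})$, where the last term is 1. The sizes in any one range contribute at most $1+\ln2$, so $\Gamma\le2D$.

Conversely, fix $z$. The small sizes meet at most $2+\log_2A(z)$ ranges. If a large size lies in $(2^{n-1},2^n]$, then the interval $[2^n,2^{n+1}]$ contributes at least $1/4$ to $B(z)$. So $D\le2+\log_2\Gamma+4\Gamma$. ∎

Finally, a mixture of elastic and inelastic jobs can be exponentially harder than inelastic jobs alone. Write $\log^+x=\max(0,\log x)$.

**Corollary 13.** *Over all workloads with sizes in $[1,p]$, the largest value of the best competitive ratio is*

$$\Theta\big(\min(p,k)\,(1+\log^+(p/k))\big).$$

*This order is attained using only elastic and inelastic classes.*

*Proof.* The threshold $z=\infty$ gives $\Gamma\le p$. If $p>k$, take $z=k$. Then $A\le k$. Since $s_z(r)\le\min(r,p)$ and $s_z$ vanishes below $k$, we get $B\le k(1+\ln(p/k))$.

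For the lower bound, we may assume that $p$ is a power of two. Take an elastic and an inelastic class of each size $1,2,4,\dots,p$. If no class is large, then $A=p$. Otherwise, let $y$ be the least large size. Then

$$A\ge y/2\qquad\text{and}\qquad B=k\left(1+\tfrac12\log_2(p/y)\right).$$

The value of $B$ suffices if $p\le k$ or $y\le\sqrt{pk}$. In the remaining case $A\ge\frac k2\sqrt{p/k}$, which also suffices. ∎

## 6 Conclusion

For jobs of known size, we have determined the best competitive ratio, up to a universal constant, for every workload with no width strictly between $k/2$ and $k$. One size threshold is enough to balance deferring parallel work against favoring small jobs. When width grows as a power of size, the logarithmic barrier for sequential jobs disappears, with no assumption on the arrivals.

Several questions remain. For widths strictly between $k/2$ and $k$ we have only the upper bound. For unknown sizes, Appendix A gives an upper bound but no matching lower bound. We have not optimized the constants, and we do not give an exactly optimal policy for the many-class Poisson model posed in [2]. It would also be valuable to find the analogue of $\Gamma$ for general concave speedup functions.

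## Appendix A: Unknown Exponential Sizes

Here job sizes are independent and hidden, as in [2]. A class-$a$ job has an exponential size with mean $w_a$. We define $\sigma_a$, $\Sigma$, $s_0$ and $B(0)$ from the means. The policy SEPT offers servers in increasing order of mean size, and each job takes as many as it can.

**Theorem 14.** *Fix any arrival sequence. Let $\pi$ be any policy that does not see sizes, even one that knows all arrivals in advance. Then*

$$\mathbb E[F^{\mathrm{SEPT}}]\le\big(2+5B(0)\big)\,\mathbb E[F^\pi].$$

*If $c_a=\min(k,\beta w_a^\gamma)$ with $0<\gamma\le1$, the factor is at most $2+5/\gamma$.*

*Proof.* Fix $r$ and consider only the jobs of mean size at most $r$. Under SEPT, let $W(t)$ be their remaining work and $I(t)$ the number of servers they do not use. Let $X(t)$ be $kt$ minus the work that has arrived by time $t$. Define

$$L(t)=\int_0^tI=X(t)+W(t),\qquad\bar X(t)=\max\Big(0,\sup_{t'\le t}X(t')\Big).$$

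Then $\bar X-X$ is the work at a single non-idling server of speed $k$, and no policy has less. The excess of SEPT over this is $\Delta=L-\bar X\ge0$, a continuous function of time.

*Step 1: $\mathbb E[\Delta(T)]\le5ks_0(r)$ for every $T$.* When $I(t)>0$, all jobs under consideration are limited and run at full width. Given the observed history, their remaining sizes are independent exponentials whose means sum to at most $ks_0(r)$. So $W(t)$ has conditional second moment at most $M^2$, where $M=\sqrt2\,ks_0(r)$. If $M=0$ then $\Delta=0$, so assume $M>0$.

Let $G_t=\sup_{t\le t'\le T}X(t')-X(t)$. This depends only on the jobs that arrive after $t$. We have $\bar X(T)=\max(\bar X(t),X(t)+G_t)$, which yields two implications.

- If $L(t)>\bar X(T)+2M$, then $W(t)>G_t+2M$.
- If $G_t<y$, then $L(t)>\bar X(T)-y$.

Since $dL=I\,dt$, these give

$$\Delta(T)\le2M+\int_0^TI\,\mathbf 1\{W>G_t+2M\}\,dt,\qquad\int_0^TI\,\mathbf 1\{G_t<y\}\,dt\le\Delta(T)+y.$$

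Apply Markov's inequality to $W^2$ in the first bound, conditionally on the history and on $G_t$. Then use the second bound:

$$\mathbb E[\Delta(T)]\le2M+\mathbb E\int_0^T\frac{M^2I\,dt}{(G_t+2M)^2}\le2M+\int_0^\infty\frac{2M^2\,(\mathbb E[\Delta(T)]+y)}{(y+2M)^3}\,dy.$$

The right side equals $\frac52M+\frac14\mathbb E[\Delta(T)]$. Hence $\mathbb E[\Delta(T)]\le\frac{10}3M\le5ks_0(r)$.

*Step 2: from work to response time.* Let job $j$ arrive at time $t_j$ with size $S_j$. Both $W^2/2$ and $(\bar X-X)^2/2$ start and end at 0. Equate the total rise and total fall of each, and subtract one equation from the other:

$$k\int\Delta\,dt=\int IW\,dt+\sum_{j:\,w_j\le r}S_j\,\Delta(t_j).$$

Since $S_j$ is independent of $\Delta(t_j)$, Step 1 gives

$$\mathbb E\int\Delta\,dt\le\mathbb E\int\mathbf 1\{I>0\}\,W\,dt+5s_0(r)\sum_{j:\,w_j\le r}w_j.$$

Now integrate against $r^{-2}dr$. Under any policy that does not see sizes, each job present has conditional mean remaining size $w_j$. So (2) holds with equality in expectation, and the left side becomes at least $\mathbb E[F^{\mathrm{SEPT}}]-\mathbb E[F^\pi]$.

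The first term on the right counts only jobs that run at full width, so it becomes at most $\mathbb E\int\Lambda\,dt=\Sigma$. The second becomes at most $5B(0)\Sigma$. Finally, $\Sigma\le\mathbb E[F^\pi]$. The bound $B(0)\le1/\gamma$ was shown in Corollary 10. ∎
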